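# Optimal Normal Approximation for the Jump Size of a Density at Known and Unknown Points: A Signed Kernel Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a jump in a density usually rests on a normal approximation, such as the limit theorem of Funke and Hirukawa (2016). We determine how accurate such an approximation can be. Let the density be Hölder smooth of order $\beta$ on each side of the jump, and let $s$ be a prescribed standard error with $s^2\log n\to0$. We construct a jump-size estimator whose standardized law is within $O(n^{-\beta}s^{-2\beta-1})$ of the standard normal law in total variation. The bound has no Berry–Esseen term. We also find the optimal leading constant, which no estimator can improve upon, whatever its studentization and even in Kolmogorov distance. For polynomially small $s$, the optimal rate and constant remain attainable when the number and locations of the jumps are unknown.

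**Keywords:** Berry–Esseen bound; discontinuous density; minimax lower bound; regression discontinuity design; total variation.

**JEL Classification Codes:** C12; C13; C14. **MSC Codes:** 62G07; 62G15; 62G20.

## 1 Introduction

This paper asks how close to normal an estimator of the jump in a density can be. A jump in the density of a running variable is standard evidence of manipulation in regression discontinuity designs. McCrary (2008) estimates it by binned local linear regression, and Otsu, Xu and Matsushita (2013) use empirical likelihood. Funke and Hirukawa (2016, "FH") combine truncated gamma kernels with a multiplicative bias correction. Their Theorem 1 concerns a fixed density with positive one-sided limits at a known point $c$ and Hölder-continuous second derivatives on both sides. It gives
$$\sqrt{nb^{1/2}}\,\{\tilde J(c)-J(c)\}\overset{d}{\to}\mathcal N(0,V(c))\quad\text{if }nb^{5/2}\to0,$$
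where $J(c)$ is the jump size and $b$ is the smoothing parameter. No rate accompanies this limit.

Later work has extended the theory in several ways. Cattaneo, Jansson and Ma (2020) allow local polynomials of any order. Bugni and Canay (2021) and Firmin (2026) test continuity under weak smoothness conditions by means of order statistics. The closest work on accuracy is Ma, Jales and Yu (2020), who derive the leading coverage error of an empirical likelihood method for density jumps and show that it is Bartlett correctable. For regression, Calonico, Cattaneo and Farrell (2022) find the best coverage error within a class of local polynomial Wald intervals. These refinements leave an error that is a fixed power of the standard error, and they do not say what is possible among all procedures.

We make three contributions. First, we construct an estimator that is normal up to its smoothing bias and an error smaller than every power of $1/n$ (Theorem 1). The result holds in total variation, uniformly over Hölder classes of any order, and the one-sided limits may vanish. We estimate a normal density without bias by a random signed function, and then sample from the positive part of that function. Sampling from the positive part of a signed kernel is an idea of Lou, Bresler and Pananjady (2024, 2025), who apply it to location models. The unbiasedness comes from the product formula behind the Poisson estimator (e.g., Beskos et al., 2006). We show that the negative part is exponentially small even when the variance is inflated only by a factor tending to one.

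Second, we prove a matching lower bound, including the constant, for all estimators and all data-driven standard errors (Theorem 2). It also holds at generic fixed densities, so it applies to the pointwise framework of FH. The constant comes from the duality between bias and variance in Donoho (1994) and Low (1995); see also Armstrong and Kolesár (2018).

Third, we allow an unknown number of jumps at unknown points, an extension that FH propose in their conclusion. First-order theory for this setting goes back to Chu and Cheng (1996). The error from plugging in an estimated location can be far too large for the accuracy sought here. We remove it and show that unknown locations cost nothing in rate or constant (Theorem 3).

Section 2 treats a known point, Section 3 treats unknown points, and Section 4 concludes. The Appendix contains the proofs.

As for notation, $\phi_s$ is the $\mathcal N(0,s^2)$ density, $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. Total variation distance is $d_{TV}$, and $p^\pm$ are the positive and negative parts of $p$. For $\beta>0$ and $\ell:=\lceil\beta\rceil-1$, put
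$$[g]_\beta:=\sup_{x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{\beta-\ell}}.$$
A sequence is *negligible* if it is $O(n^{-a})$ for every $a$. The constant $C$ may change between occurrences, and in upper bounds it depends on neither $n$ nor $f$.

## 2 Estimation and Inference at a Known Point

### 2.1 Setup

Fix $c>0$ and $r\in(0,c]$. Write $f_\pm$ for the one-sided limits of $f$ at $c$, so that $J(c)=f_+-f_-$. The researcher chooses the standard error $s=s_n$, and the bandwidths are derived from it.

**Assumption 1.** $X_1,\dots,X_n$ are i.i.d. with density $f$ on $\mathbb R_+$.

**Assumption 2.** $f$ belongs to the class $\mathcal F=\mathcal F(\beta,L,M)$ of densities with $f\le M$ and $[f]_\beta\le L$ on each of $(c-r,c)$ and $(c,c+r)$.

**Assumption 3.** $s^2\log n\to0$, and $s\ge n^{-1/2+\gamma}$ for some $\gamma>0$.

Three quantities appear throughout:
$$h:=\frac1{ns^2},\qquad \rho_n:=\frac{h^\beta}{s}=n^{-\beta}s^{-2\beta-1},\qquad \Lambda:=f_+^{\beta/(\beta+1)}+f_-^{\beta/(\beta+1)}.$$
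A *kernel* is a bounded function $K$ supported in $[0,1]$ with $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j\le\ell$. With $g$ ranging over functions on $[0,\infty)$, define
$$D(K):=\sup_{[g]_\beta\le1}\Big|\int Kg-g(0)\Big|,\qquad R(K):=D(K)\|K\|_2^{2\beta},\qquad R_\beta:=\inf_KR(K).$$

### 2.2 An Obstacle to Accurate Normal Approximation

A kernel estimator with bandwidth of order $h$ has standard error of order $s$ and standardized bias $O(\rho_n)$. It averages about $s^{-2}$ observations, so the Berry–Esseen theorem bounds its distance from normality by $O(s+\rho_n)$. No choice of $s$ makes this smaller in order than $n^{-\beta/(2\beta+2)}$. Symmetry or a finite number of Edgeworth corrections replaces $s$ by a higher power of $s$. The following device makes that term exponentially small.

Given numbers $Y_1,\dots,Y_N$ and parameters $m,s>0$, let
$$p(x):=\prod_{j=1}^N\Big(1-\frac{Y_j}{m}\frac{d}{dx}\Big)\phi_s(x).\tag{1}$$
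This is a polynomial times a normal density, and $\int p=1$. We call a draw from the density $p^+/\int p^+$ the *$(m,s)$-Gaussianization* of $Y_1,\dots,Y_N$.

**Proposition 1.** *Let $Y_1,Y_2,\dots$ be i.i.d. with mean $\mu$ and $|Y_j|\le W$, and let $N$ be an independent Poisson variable with mean $m$. Suppose that $EY_1^2\le(1-2\eta)ms^2$ for some $\eta\in(0,1/4]$. Then the $(m,s)$-Gaussianization $Z$ of $Y_1,\dots,Y_N$ satisfies*
$$d_{TV}\{Z,\mathcal N(\mu,s^2)\}\le3\exp\Big(-\frac{\eta^3m^2s^2}{64W^2}\Big).$$

The average $m^{-1}\sum_{j\le N}Y_j$ has variance $EY_1^2/m$. Hence the variance need only be inflated by the factor $(1-2\eta)^{-1}$.

### 2.3 Gaussianized Estimation and Inference

Fix a kernel $K$, and set
$$\eta:=\min\big[\tfrac14,\max\{(s^2\log n)^{1/6},1/\log n\}\big],\qquad n_0:=\lfloor\eta n\rfloor,\qquad m:=(1-2\eta)n.$$
Note that $\eta\to0$. The estimator is computed as follows.

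**Step 1.** From the pilot sample $X_1,\dots,X_{n_0}$, compute
$$\bar f_\pm:=\eta+\frac1{n_0h}\sum_{i\le n_0}\mathbf 1\{0<\pm(X_i-c)<h\}.$$
Let $\bar\Lambda$ be $\Lambda$ with $\bar f_\pm$ in place of $f_\pm$.

**Step 2.** Put $h_\pm:=(1-2\eta)^{-2}\|K\|_2^2\,\bar f_\pm^{1/(\beta+1)}\bar\Lambda\,h$ and
$$w(x):=\frac1{h_+}K\Big(\frac{x-c}{h_+}\Big)\mathbf 1\{x>c\}-\frac1{h_-}K\Big(\frac{c-x}{h_-}\Big)\mathbf 1\{x<c\}.$$

**Step 3.** Draw an independent Poisson variable $N$ with mean $m$. Let $\hat J(c)$ be the $(m,s)$-Gaussianization of $w(X_{n_0+j})$, $1\le j\le\min(N,n-n_0)$.

The procedure uses neither $L$ nor $M$.

**Theorem 1.** *Under Assumptions 1–3, the following hold uniformly over $f\in\mathcal F$ as $n\to\infty$.*

*(i) Outside a pilot event of negligible probability, the law of $\hat J(c)$ given the pilot is within $4\exp\{-\eta^5/(Cs^2)\}$ of $\mathcal N(J(c)+B,s^2)$ in total variation. This bound is negligible, and $B:=\int wf-J(c)$ satisfies*
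$$|B|\le\{LR(K)\Lambda^{\beta+1}+o(1)\}h^\beta.$$

*(ii) Unconditionally,*
$$d_{TV}\Big\{\frac{\hat J(c)-J(c)}s,\mathcal N(0,1)\Big\}\le\Big\{\frac{LR(K)\Lambda^{\beta+1}}{\sqrt{2\pi}}+o(1)\Big\}\rho_n.\tag{2}$$

*(iii) For each $\beta'\in(0,\beta]$, the same estimator makes the left side of (2) of order $O(n^{-\beta'}s^{-2\beta'-1})$, uniformly over $\mathcal F(\beta',L,M)$.*

To compare with FH, impose their assumptions, which include $nb\to\infty$, and let $b$ be polynomially small, as it is when $nb^{5/2}\to0$. Their density lies in some $\mathcal F(2+\varsigma,L,M)$ with $\varsigma\in(0,1]$. Take $\beta=3$ and $s^2=V/(nb^{1/2})$ for any fixed $V>0$. Without knowledge of $\varsigma$, part (iii) gives
$$d_{TV}\Big[\sqrt{nb^{1/2}}\{\hat J(c)-J(c)\},\mathcal N(0,V)\Big]=O\big\{(nb^{5/2+\varsigma})^{1/2}\big\}.$$
For $\varsigma=1$ and $b=n^{-4/5}$, this is $O(n^{-9/10})$, whereas the Berry–Esseen term is of order $n^{-3/10}$.

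Inference needs no variance estimate. The function $x\mapsto\Phi(z-x)-\Phi(-z-x)$ is even and has a bounded second derivative. By part (i), the interval $\hat J(c)\pm z_{\alpha/2}s$ therefore has coverage $1-\alpha+O(\rho_n^2)$, uniformly over $\mathcal F$. The associated test of continuity has size $\alpha+O(\rho_n^2)$. By contrast, the expansion for Wald intervals in Calonico, Cattaneo and Farrell (2022) also contains terms of orders $s^2$ and $s\rho_n$.

The randomization has no first-order effect, and it can be generated from the data.

**Proposition 2.** *Let Assumptions 1–3 hold.*

*(i) If $f$ is fixed and $\Lambda>0$, then $\hat J(c)=m^{-1}\sum_jw(X_{n_0+j})+o_p(s)$, with $j$ ranging as in Step 3.*

*(ii) There is a non-random function of $(X_1,\dots,X_n)$ whose distribution function differs from that of $\hat J(c)$ by a uniformly negligible amount.*

### 2.4 Optimality and Kernel Selection

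Consider any estimator $\check J_n$ with any standard error $\check s_n>0$, both possibly randomized. Its Kolmogorov error at $f$ is
$$\varepsilon_n(f):=\sup_x\Big|\Pr\nolimits_f\Big\{\frac{\check J_n-J(c)}{\check s_n}\le x\Big\}-\Phi(x)\Big|.$$
Give $\mathcal F$ the $L^1$ metric, under which it is complete. Put $\Gamma(f):=LR_\beta\Lambda^{\beta+1}/\sqrt{2\pi}$.

**Theorem 2.** *We have $R_\beta>0$. Suppose that $s\to0$, $\rho_n\to0$, and $\Pr_f\{\check s_n>(1+\kappa)s\}\to0$ for each $f\in\mathcal F$ and $\kappa>0$.*

*(i) For every $f_0\in\mathcal F$ and every neighborhood $U$ of $f_0$ in $\mathcal F$,*
$$\liminf_{n\to\infty}\ \sup_{f\in U}\varepsilon_n(f)/\rho_n\ge\Gamma(f_0).$$

*(ii) For all $f$ outside a meagre subset of $\mathcal F$, $\limsup_n\varepsilon_n(f)/\rho_n\ge\Gamma(f)$.*

Choose kernels with $R(K_j)\to R_\beta$, and let $j$ increase sufficiently slowly with $n$. The right side of (2) becomes $\{\Gamma(f)+o(1)\}\rho_n$. Thus, under Assumption 3 and $\rho_n\to0$, the best accuracy available at standard error $s$ is asymptotically
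$$\frac{LR_\beta}{\sqrt{2\pi}}\Big\{f_+^{\beta/(\beta+1)}+f_-^{\beta/(\beta+1)}\Big\}^{\beta+1}n^{-\beta}s^{-2\beta-1}.$$
This holds in the local minimax sense, in both Kolmogorov and total variation distance. For $\beta\le1$, the kernel $K(y)=(1+1/\beta)(1-y^\beta)$ on $[0,1]$ is optimal, and $R_\beta=(2\beta+2)^\beta/(2\beta+1)^{\beta+1}$.

## 3 Estimation in the Presence of Unknown Discontinuity Points

### 3.1 Locating the Jumps and Correcting for Location Error

Let $I\subset\mathbb R_+$ be a compact interval, and put $\lambda:=1/\log n$.

**Assumption 4.** $f$ belongs to the class $\mathcal G_n$ of densities with the following properties. There are points $c_1<\dots<c_d$ in $I$, with $d\ge0$, at distance at least $r$ from one another and from the ends of $I$. On each of the $d+1$ resulting open intervals, $f\le M$ and $[f]_\beta\le L$. Moreover, $|J(c_k)|\ge20\lambda$ for every $k$.

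Neither $d$ nor the $c_k$ are known. Any fixed nonzero jumps meet the last condition for large $n$.

A pilot histogram confines each jump point $c$ to a short gap $(x_-,x_+)$, and Section 2 then provides an estimator of $f(x_+)-f(x_-)$. However, the gap is longer than $1/n$, while the bias must be controlled to within $o(h^\beta)$, which may be almost as small as $n^{-\beta}$.

The correction rests on an identity. Suppose that $f$ equals a polynomial $P_-$ to the left of $c$ and a polynomial $P_+$ to the right, and that $G:=P_+-P_-$ has no zero on the gap. Then $(f-P_-)/G=\mathbf 1\{x>c\}$, so
$$f(x_+)-f(x_-)-J(c)=P_-(x_+)-P_-(x_-)+\int_{x_-}^{x_+}\frac{G'}{G}(f-P_-)\,dx.\tag{3}$$
The right side can be evaluated without knowing $c$. We estimate $1/G$ almost without bias by a geometric series in independent estimates, a device known from Monte Carlo methods (Booth, 2007).

Put $q:=\lceil\log^2n\rceil$, $s_2:=s^{9/8}$ and $s_1:=(s^2-s_2^2)^{1/2}$. Split the sample into two preliminary parts, each of size $\lfloor\lambda n\rfloor$, and a main part.

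**Step A.** Divide $I$ into equal cells of length $\Delta\sim n^{-1}s^{-1/2}$. Compute histogram heights $\hat f_j$ from the first part. Flag $j$ if $|\hat f_{j+1}-\hat f_{j-1}|>3\lambda$, and retain a flagged $j$ if none of $j-1,j-2,j-3$ is flagged. Each retained $j$ defines a gap $(x_-,x_+)$ made of cells $j-2,\dots,j+2$, and a rough estimate $J_0:=\hat f_{j+2}-\hat f_{j-2}$.

**Step B.** For each gap, apply Steps 1–3 to the main part with standard error $s_1$. Replace $c$ by $x_+$ on the right and by $x_-$ on the left. Use the same pilot and the same $N$ for all gaps, with independent final draws. Call the result $Z_1$.

**Step C.** Divide the second part into equal blocks, giving each gap its own $q$ groups of $q+2$ blocks. Within a group, let $\hat F_i$ be the empirical measure of block $i=0,\dots,q+1$. Put $I_+:=(x_+,x_++h)$ and $I_-:=(x_--h,x_-)$. Define polynomials $\hat P_{\pm,i}$ of degree at most $\ell$ by
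$$\int_{I_\pm}x^k\hat P_{\pm,i}(x)\,dx=\int_{I_\pm}x^k\,d\hat F_i(x),\qquad 0\le k\le\ell.$$
With $\hat G_i:=\hat P_{+,i}-\hat P_{-,i}$ and $\hat H:=J_0^{-1}\sum_{k=0}^q\prod_{i=1}^k(1-\hat G_i/J_0)$, the group yields
$$Y:=\hat P_{-,0}(x_+)-\hat P_{-,0}(x_-)+\int_{x_-}^{x_+}\hat G_{q+1}'\hat H\,\{d\hat F_0-\hat P_{-,0}\,dx\}.$$

**Step D.** For each gap, draw a new Poisson variable $N'$ with mean one. Let $Z_2$ be the $(1,s_2)$-Gaussianization of the values $Y\mathbf 1\{|Y|\le s^{5/4}\}$ from its first $\min(N',q)$ groups. Report $Z_1-Z_2$.

Let $\hat{\mathbf J}$ be the vector of reported values, from left to right. Its length is random, and it is taken to be empty if some step is undefined.

### 3.2 Convergence Properties

Write $\mathbf J:=(J(c_1),\dots,J(c_d))$. Let $\Lambda_k$ be the value of $\Lambda$ at $c_k$, and put $\Lambda_*(f):=(\sum_k\Lambda_k^{2\beta+2})^{1/2}$.

**Theorem 3.** *Let Assumptions 1 and 4 hold, and let $n^{-1/2+\gamma}\le s\le n^{-\gamma}$ for some $\gamma>0$.*

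*(i) Uniformly over $f\in\mathcal G_n$, the vector $\hat{\mathbf J}$ has length $d$ except with negligible probability, and*
$$d_{TV}\{\hat{\mathbf J},\mathcal N(\mathbf J,s^2I_d)\}\le\Big\{\frac{LR(K)\Lambda_*(f)}{\sqrt{2\pi}}+o(1)\Big\}\rho_n.$$

*(ii) Let $\rho_n\to0$, let $f_0\in\mathcal G_n$ for large $n$ with $d\ge1$, and let $U$ be an $L^1$ neighborhood of $f_0$. Every estimator $\check{\mathbf J}$, even one that knows $d$ and the $c_k$, satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in U\cap\mathcal G_n}\frac{d_{TV}\{\check{\mathbf J},\mathcal N(\mathbf J,s^2I_d)\}}{\rho_n}\ge\frac{LR_\beta\Lambda_*(f_0)}{\sqrt{2\pi}}.$$

For $d=1$, the upper bound coincides with (2).

## 4 Conclusion

For the jump size of a density, the attainable accuracy of normal approximation is governed by smoothing bias alone. We have identified its rate and constant, and have attained both at known and at unknown points.

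Some questions remain. Our upper bound does not cover standard errors for which $s^2\log n$ fails to vanish. The lower bound concerns the whole distribution function, so it does not determine the best coverage error at a single two-sided level. Finally, the numerical constants in Proposition 1 are not optimized, and we make no claim about performance in small samples.

## A Appendix

### A.1 Basic Formulae

**Derivative bounds.** On an interval of fixed length, $g$ differs from its Taylor polynomial of degree $\ell$ by at most $C[g]_\beta$, and the same is true of their first $\ell$ derivatives. All norms on polynomials of degree at most $\ell$ are equivalent. Hence, on that interval,
$$\max_{j\le\ell}\|g^{(j)}\|_\infty\le C(\|g\|_2+[g]_\beta).\tag{A1}$$
In particular, $|f(c\pm y)-f_\pm|\le Cy^{\min(\beta,1)}$ for $f\in\mathcal F$ and $0<y<r$.

**Bernstein's inequality.** Let $\bar\xi$ be the average of $k$ i.i.d. centered variables with $|\xi_i|\le W$ and variance at most $V$. Then
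$$\Pr(|\bar\xi|>t)\le2\exp\{-kt^2/(2V+2Wt/3)\}.\tag{A2}$$

**Poisson products.** Let $\zeta_j$ be bounded i.i.d. complex variables, and let $N$ be an independent Poisson variable with mean $m$. Conditioning on $N$ gives
$$E\prod_{j\le N}(1+\zeta_j)=\exp(mE\zeta_1).\tag{A3}$$

**A logarithmic remainder.** For real $y$, let $\omega(y):=\log(1+iy)-iy-y^2/2$. Since $\log(1+y^2)\le y^2$ and $\omega'(y)=-iy^2/(1+iy)$,
$$\operatorname{Re}\omega(y)\le0,\qquad|\omega(y)|\le|y|^3/3.\tag{A4}$$

### A.2 Proof of Proposition 1

We first bound the negative part of (1) for fixed inputs.

**Lemma A1.** *Let $\eta\in(0,1/4]$, $|a_j|\le A$, $\sum_ja_j^2\le1-\eta$ and $Q:=\eta^3/(64A^2)\ge1$. Then $p=\prod_j(1-a_j\,d/dx)\phi$ satisfies $\int p^-\le e^{-Q}$.*

#### A.2.1 Proof of Lemma A1

Integration by parts gives, for complex $z$,
$$\Psi(z):=\int e^{zx}p(x)\,dx=e^{z^2/2}\prod_j(1+za_j).$$
Put $\theta_0:=\eta/(4A)$. For real $|\theta|\le\theta_0$ we have $\Psi(\theta)>0$. Define $a_{j\theta}:=a_j/(1+\theta a_j)$ and
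$$x_\theta:=(\log\Psi)'(\theta)=\theta+\sum_ja_{j\theta},\qquad\tau_\theta^2:=(\log\Psi)''(\theta)=1-\sum_ja_{j\theta}^2.$$
Since $(1+\theta a_j)^2\ge1-\eta/2$, we have $\tau_\theta^2\ge\eta/2$. Also,
$$\tau_\theta^{-3}\sum_j|a_{j\theta}|^3\le2A(2/\eta)^{3/2}=(2Q)^{-1/2}\le1.$$
Let $\Omega(t):=\sum_j\omega(ta_{j\theta})$. Then $\Psi(\theta+it)=\Psi(\theta)\exp\{itx_\theta-\tau_\theta^2t^2/2+\Omega(t)\}$, and Fourier inversion yields
$$e^{\theta x}p(x)=\frac{\Psi(\theta)}{2\pi}\int\exp\{it(x_\theta-x)-\tau_\theta^2t^2/2+\Omega(t)\}\,dt.\tag{A5}$$

By (A4), $|e^{\Omega(t)}-1|\le|\Omega(t)|\le|\tau_\theta t|^3/3$. At $x=x_\theta$, the integral in (A5) is therefore at least $(\sqrt{2\pi}-4/3)/\tau_\theta>0$. Because $x_\theta$ is continuous and increasing in $\theta$, we conclude that $p>0$ on $[x_{-\theta_0},x_{\theta_0}]$.

For the tails, (A5) gives $|p(x)|\le\Psi(\theta)e^{-\theta x}/(\sqrt{2\pi}\tau_\theta)$. At $\theta=\pm\theta_0$,
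$$\log\Psi(\theta)-\theta x_\theta=-\int_0^\theta y\tau_y^2\,dy\le-\eta\theta_0^2/4=-Q,$$
and $\theta_0\tau_\theta\ge\sqrt{2Q}$. Integrating the bound on $|p|$ shows that each tail contributes at most $e^{-Q}/(2\sqrt{\pi Q})$. ∎

#### A.2.2 Proof of Proposition 1

By rescaling, assume $s=1$. Put $a_j:=Y_j/m$, $A:=W/m$, $v:=\sum_{j\le N}a_j^2$ and $v_0:=Ev\le1-2\eta$. We may assume that $Q=\eta^3/(64A^2)\ge1$, since otherwise the bound exceeds one.

The Fourier transform of $p(\cdot+\mu)$ is $\psi(t)=e^{-it\mu-t^2/2}\prod_{j\le N}(1+ita_j)$. By (A3),
$$E\psi(t)=e^{-t^2/2},\qquad E\psi(t)\overline{\psi(u)}=\exp(-t^2/2-u^2/2+v_0tu).$$
Locally in $(t,u)$, the product and its first two derivatives are bounded by $C^{N+1}$. We may thus differentiate under the expectation, obtaining
$$E|\psi'(t)|^2=\{v_0+(1-v_0)^2t^2\}e^{-(1-v_0)t^2}.$$
The Cauchy–Schwarz inequality and Plancherel's identity now give
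$$E\|p\|_1^2\le\pi E\int(1+x^2)p(x+\mu)^2dx=\frac12\int E(|\psi|^2+|\psi'|^2)\,dt\le\sqrt{\frac{\pi}{2\eta}}.\tag{A6}$$
In particular Fubini's theorem applies, and the formula for $E\psi$ shows that $Ep=\phi(\cdot-\mu)$.

Since $\int p=1$, the $L^1$ distance between $p^+/\int p^+$ and $p$ equals $2\int p^-$. Hence
$$d_{TV}\{Z,\mathcal N(\mu,1)\}\le E\int p^-.$$
By Lemma A1, the event $\{v\le1-\eta\}$ contributes at most $e^{-Q}$ to this expectation.

For $0\le t\le A^{-2}$, (A3) and $e^y\le1+y+y^2$ on $[0,1]$ give $Ee^{t(v-v_0)}\le e^{t^2A^2}$. Taking $t=\eta/(2A^2)$,
$$\Pr(v>1-\eta)\le e^{-\eta^2/(4A^2)}=e^{-16Q/\eta}.$$
By (A6) and the Cauchy–Schwarz inequality, this event contributes at most $\{\pi/(2\eta)\}^{1/4}e^{-8Q/\eta}\le e^{-Q}$. Therefore $E\int p^-\le2e^{-Q}$. ∎

### A.3 Proof of Theorem 1

For large $n$, we have $h\le n^{-2\gamma}$, $\eta\ge1/\log n$ and $\eta^5/s^2\ge(\log n)/\eta$. Thus $\exp\{-\eta^5/(Cs^2)\}$ is negligible. Since $\rho_n\ge n^{-\beta}$, negligible terms are $o(\rho_n^2)$ as well as $o(\rho_n)$.

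**Pilot.** Let $\mathcal E$ be the event that $f_\pm+\eta/2\le\bar f_\pm\le f_\pm+3\eta/2$ for both signs. By (A1), $E\bar f_\pm=f_\pm+\eta+o(\eta)$. By (A2),
$$\Pr(\mathcal E^c)\le4\exp(-n_0h\eta^2/C)\le4\exp\{-\eta^3/(Cs^2)\},$$
which is negligible. Condition on a pilot in $\mathcal E$. Since $\|K\|_2\ge1$ and $\bar f_\pm\ge\eta$, we have $\eta h\le h_\pm\le Ch$. On the respective parts of the support of $w$, (A1) then gives
$$\bar f_\pm-2\eta\le f\le\bar f_\pm.\tag{A7}$$

**Variance.** By (A7) and the definition of $h_\pm$,
$$\int w^2f\le\|K\|_2^2\Big(\frac{\bar f_+}{h_+}+\frac{\bar f_-}{h_-}\Big)=\frac{(1-2\eta)^2}h=(1-2\eta)ms^2.$$
Moreover $|w|\le W:=\|K\|_\infty/(\eta h)$, so $W/(ms)\le Cs/\eta$.

Extend the sample to an infinite i.i.d. sequence. The truncation of $N$ in Step 3 matters only if $N>m+\eta n$, which has probability at most $e^{-\eta^2n/4}$ by Chernoff's bound. As $n\ge s^{-2}$, Proposition 1 gives the distance asserted in (i).

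**Bias.** On $[0,1]$, the function $y\mapsto f(c\pm h_\pm y)$ has seminorm at most $Lh_\pm^\beta$. Continuing it by its Taylor polynomial at $1$ extends it to $[0,\infty)$ with the same seminorm. Therefore
$$|B|\le LD(K)(h_+^\beta+h_-^\beta)=(1-2\eta)^{-2\beta}LR(K)\bar\Lambda^{\beta+1}h^\beta.$$
On $\mathcal E$, $\bar\Lambda=\Lambda+o(1)$ uniformly. This proves (i).

Part (ii) follows by averaging over the pilot, since $d_{TV}\{\mathcal N(B,s^2),\mathcal N(0,s^2)\}\le|B|/(s\sqrt{2\pi})$.

For (iii), the pilot and variance arguments apply unchanged, with (A1) used for $\beta'$. Taylor's formula and the moment conditions on $K$ give $|B|\le Ch^{\beta'}$. ∎

### A.4 Proof of Proposition 2

(i) Work on $\mathcal E$ with the untruncated $N$. Use the notation of Section A.2.2, with $a_j=w(X_{n_0+j})/(ms)$ and $A\le Cs/\eta\to0$. By (A7) and $\bar f_\pm\ge\eta$,
$$1\ge v_0\ge(1-2\eta)\{1-4\eta^{\beta/(\beta+1)}/\Lambda\}\to1.$$
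Since $\operatorname{Var}(v)\le A^2$, it follows that $v\to1$ in probability. Given the data and $N$, the characteristic function of $\hat J(c)/s-\sum_ja_j$ is within $2\int p^-=o_p(1)$ of
$$\exp\Big\{-(1-v)t^2/2+\sum_j\omega(ta_j)\Big\}.$$
By (A4), this tends to one in probability for each $t$. Bounded convergence proves (i).

(ii) By quantile transformation, two independent uniform variables generate $\min(N,n-n_0)$ and the final draw. Take two disjoint groups of $k=\lfloor n_0/2\rfloor$ pilot observations. Their rank permutations are independent and uniform. They are also independent of $\bar f_\pm$ and the non-pilot data, jointly.

Number the permutations by $j=1,\dots,k!$, and replace each uniform variable by the corresponding $(j-1/2)/k!$. The probability of any interval changes by at most $1/k!$. Hence the distribution function of the estimator changes by at most $(n+2)/k!$, which is negligible. ∎

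### A.5 Proof of Theorem 2

Two lemmas supply the perturbations and the densities to be perturbed. Call $f\in\mathcal F$ *flat* if, on each of $(c-r,c)$ and $(c,c+r)$, it satisfies $\inf f>0$, $\sup f<M$ and $[f]_\beta<L$, and it equals a polynomial of degree at most $\ell$ near $c$.

**Lemma A2.** *$R_\beta=\sup\{g(0)-\|g\|_2\}>0$, where the supremum is over compactly supported $g$ on $[0,\infty)$ with $[g]_\beta<1$.*

**Lemma A3.** *$\mathcal F$ is complete, $f_\pm$ are continuous functions on $\mathcal F$, and the flat densities are dense in $\mathcal F$.*

#### A.5.1 Proof of Lemma A2

The dilation $K\mapsto K(\cdot/a)/a$ multiplies $D(K)$ by $a^\beta$ and $\|K\|_2^2$ by $1/a$, so it preserves $R(K)$. Dilating to unit norm shows that $g(0)-\|g\|_2\le R(K)$ whenever $[g]_\beta\le1$. The supremum is positive, as one sees from $g=a^\beta g_0(\cdot/a)$ with $g_0(0)>0$ and $a$ small.

For the reverse inequality, fix $T$ and let $K$ lie in the unit ball of $L^2[0,T]$. Polynomials of degree at most $\ell$ have seminorm zero. Hence $\sup_{[g]_\beta\le1}\{g(0)-\int Kg\}$ is infinite unless $K$ satisfies the moment conditions, in which case it equals $D(K)$.

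Among such $K$, the functional $D$ is $L^2$-continuous, because $g$ may be replaced by its Taylor remainder at zero, which is at most $y^\beta$ in absolute value. Bounded $K$ are dense among them: truncate, and add a polynomial to restore the moments. By dilation invariance, $D(K)\ge D(K)\|K\|_2^{2\beta}\ge R_\beta$.

By Sion's (1958) theorem, a minimum over a compact convex set and a supremum over a convex set may be interchanged if the objective is affine and continuous in each argument. The unit ball is weakly compact, so
$$\sup_{[g]_\beta\le1}\{g(0)-\|g\|_{L^2[0,T]}\}\ge R_\beta.$$
For large $T$, choose $g_T$ on $[0,T]$ with value at least $R_\beta-1/T>0$. Let $K_0$ be a fixed kernel dilated to norm $1/2$. Then
$$\|g_T\|_2\le g_T(0)\le\|g_T\|_2/2+D(K_0).$$
Thus $\|g_T\|_2\le2D(K_0)$. By (A1) on unit intervals, $g_T,\dots,g_T^{(\ell)}$ are bounded uniformly in $T$.

Take a smooth $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. Leibniz's rule gives $[g_T\chi(\cdot/T)]_\beta\le1+CT^{-(\beta-\ell)}$. Multiplication by $\chi(\cdot/T)$ preserves the value at zero and does not increase the $L^2$ norm. Divide by $1+2CT^{-(\beta-\ell)}$ and let $T\to\infty$. ∎

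For $\beta\le1$, the kernel in Section 2.4 has $D(K)=\int y^\beta K=1/(2\beta+1)$ and $a:=\|K\|_2^2=(2\beta+2)/(2\beta+1)$. Its unit-norm dilation is proportional to $g(y)=(a^\beta-y^\beta)^+$. Hence $g(0)-\|g\|_2=R(K)$, which proves that this kernel is optimal.

#### A.5.2 Proof of Lemma A3

By (A1) and the Arzelà–Ascoli theorem, an $L^1$-convergent sequence in $\mathcal F$ converges uniformly on each side of $c$, together with $\ell$ derivatives. This proves the first two claims.

Given $f\in\mathcal F$, replace it on $(c,c+a)$ and $(c-a,c)$ by its Taylor polynomials at $c+a$ and $c-a$, respectively. The result $f_a$ has seminorm at most $L$ on each side, and $|f_a-f|\le La^\beta$. Let $\pi_0$ be a density that equals a constant in $(0,M)$ on $(c-r,c+r)$. For fixed $\kappa\in(0,1)$ and small $a$, the normalization of $(1-\kappa)f_a+\kappa\pi_0$ is flat. Let $a\to0$ and then $\kappa\to0$. ∎

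#### A.5.3 Proof of Theorem 2

By Lemma A3, it suffices to prove (i) for flat $f_0$. Below, $f_\pm$ and $\Lambda$ refer to $f_0$. Note that $h^\beta=s\rho_n\to0$.

**Two nearby densities.** Fix $g$ as in Lemma A2 with $g(0)>0$. Put $k_\pm:=f_\pm^{1/(\beta+1)}\Lambda h$ and
$$u_0(c\pm y):=\pm Lk_\pm^\beta g(y/k_\pm),\qquad y>0.$$
Let $u:=u_0-\zeta\int u_0$, where $\zeta$ is a fixed smooth density compactly supported in $(c+r/2,c+r)$. Here $\int u_0=O(h^{\beta+1})$. Set $f_1:=f_0+u$ and $f_2:=f_0-u$.

These densities lie in $U$ for large $n$. Since $\|u\|_\infty\to0$, only the seminorm needs checking. Take two points on the same side of $c$.

- If both lie where $f_0$ is a polynomial, the Hölder quotient of $f_0\pm u_0$ is at most $L[g]_\beta<L$.
- If neither lies in the support of $u_0$, it is at most $[f_0]_\beta<L$.
- Otherwise their distance is bounded away from zero. As $u_0^{(\ell)}=O(h^{\beta-\ell})$, the quotient is at most $[f_0]_\beta+o(1)$.

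The term involving $\zeta$ adds $o(1)$ in each case.

The jump of $u$ at $c$ is $J_u=Lg(0)\Lambda^{\beta+1}h^\beta$. Moreover,
$$\sigma^2:=n\int\frac{u^2}{f_0}\sim nL^2\|g\|_2^2\sum_\pm\frac{k_\pm^{2\beta+1}}{f_\pm}=(L\|g\|_2\Lambda^{\beta+1}\rho_n)^2\to0.\tag{A8}$$

**Their distance.** Let $P_i$ be the law of the sample and any auxiliary randomization under $f_i$. Put $\xi_j:=u(X_j)/f_0(X_j)$, which has mean zero under $P_0$. The likelihood ratios of $P_1$ and $P_2$ with respect to $P_0$ are $\prod_j(1\pm\xi_j)$. By orthogonality, each differs from $1\pm\sum_j\xi_j$ by a term with second moment
$$(1+\sigma^2/n)^n-1-\sigma^2=O(\sigma^4).$$
Since $\|\xi_1\|_\infty/\sigma=O(s)\to0$, Lindeberg's theorem applies to $\sum_j\xi_j/\sigma$. Its second moment is one, so its first absolute moment converges too. Therefore
$$d_{TV}(P_1,P_2)=E_0\Big|\sum_j\xi_j\Big|+O(\sigma^2)=\{2\phi(0)+o(1)\}\sigma.\tag{A9}$$
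Likewise $d_{TV}(P_0,P_2)\to0$. For fixed $\kappa>0$, the event $\mathcal B:=\{\check s_n>(1+\kappa)s\}$ thus has $P_2(\mathcal B)\to0$.

**Comparison of the two statistics.** Let $T_i$ be the studentized estimator centered at the jump of $f_i$. Put $\varepsilon:=\max_{i=1,2}\varepsilon_n(f_i)$ and $\delta:=2J_u/\{(1+\kappa)s\}$. We always have $T_1\le T_2$, and outside $\mathcal B$ we have $T_1\le T_2-\delta$. Hence, for every $x$,
$$\Phi(x)+\varepsilon+d_{TV}(P_1,P_2)\ge P_2(T_1\le x)\ge\Phi(x+\delta)-\varepsilon-P_2(\mathcal B,\ x<T_2\le x+\delta).$$
Average over $x\in[0,\kappa]$. By Fubini's theorem, the average of the last probability is at most $\delta P_2(\mathcal B)/\kappa=o(\delta)$. Thus
$$2\varepsilon\ge\delta\phi(\kappa+\delta)-d_{TV}(P_1,P_2)-o(\delta).$$
By (A8) and (A9),
$$\liminf_n\frac\varepsilon{\rho_n}\ge L\Lambda^{\beta+1}\Big\{\frac{g(0)\phi(\kappa)}{1+\kappa}-\|g\|_2\phi(0)\Big\}.$$
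Let $\kappa\to0$ and take the supremum over $g$. Lemma A2 gives (i).

**Fixed densities.** We use a standard category argument. For fixed $n$, Lemma A3 shows that the law of the studentized estimator is weakly continuous in $f$. Hence $\varepsilon_n$ is lower semicontinuous. Since $\Gamma$ is continuous, the sets
$$\{f:\ \varepsilon_n(f)\le(\Gamma(f)-1/j)\rho_n\text{ for all }n\ge k\},\qquad j,k\ge1,$$
are closed. By (i) and the continuity of $\Gamma$, they have empty interior. Their union contains every $f$ at which the inequality in (ii) fails. ∎

### A.6 Proof of Theorem 3

#### (i) The upper bound

**Locations.** By (A2), all histogram heights are within $\lambda$ of their means, except with probability at most $Cn\exp(-\lambda^3s^{-1/2}/C)$. This is negligible. Condition on a first part for which these bounds hold.

By (A1), $f$ varies by $o(\lambda)$ over any interval of length $O(\Delta)$ without a jump. So a flagged $j$ has some $c_k$ in the closure of cells $j-1,j,j+1$. Conversely, a cell containing $c_k$ is flagged. Indices flagged for the same $c_k$ differ by at most three. Hence exactly one index is retained for each $c_k$, and its $J_0$ satisfies $|J_0-J(c_k)|\le3\lambda$. In particular $|J_0|\ge17\lambda$.

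**Mean of the correction.** Fix a gap and write $c$ for its jump point. The polynomial $P_\pm:=E\hat P_{\pm,i}$ is the $L^2(I_\pm)$ projection of $f$ on polynomials of degree at most $\ell$. Its difference from the Taylor polynomial of $f$ at $x_\pm$ therefore has coefficients $O(h^\beta)$ in the variable $(x-x_\pm)/h$. Since $\Delta/h\sim s^{3/2}\to0$, this has two consequences.

- Between $c$ and $x_\pm$, the function $f-P_\pm$ is $O(h^\beta)$, and its oscillation is $O(\Delta^\beta+\Delta h^{\beta-1})=o(h^\beta)$.
- On the whole gap, $|P_\pm'|\le C$. (For $\beta\le1$ these derivatives vanish.)

Put $G:=P_+-P_-$. On the gap it follows that
$$G=J(c)+o(\lambda),\qquad|1-G/J_0|\le1/4,\qquad f-P_-=G\,\mathbf 1\{x>c\}+O(h^\beta).$$
The blocks are independent, so $E\hat H=G^{-1}\{1-(1-G/J_0)^{q+1}\}$, and the expectation of the integral in $Y$ factorizes. As in (3),
$$\begin{aligned}EY&=P_-(x_+)-P_-(x_-)+G(x_+)-G(c)+O\{(h^\beta+4^{-q})\Delta/\lambda\}\\&=\{P_+(x_+)-P_+(c)\}+\{P_-(c)-P_-(x_-)\}+o(h^\beta)\\&=f(x_+)-f(x_-)-J(c)+o(h^\beta).\end{aligned}\tag{A10}$$

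**Size of the correction.** Since $d\le|I|/r$, each block has at least $n\lambda^5/C$ observations. Each coefficient of $\hat P_{\pm,i}$, in the variable $(x-x_\pm)/h$, is an average of variables whose size and variance are at most $C/h$. Apply (A2) to these coefficients and to the number of observations in the gap. Except with probability $Cq\exp(-\lambda^7s^{-1/2}/C)$,
$$|\hat P_{\pm,i}-P_\pm|\le\lambda\ \text{ and }\ |\hat P_{\pm,i}'|\le C/h\ \text{ on the gap for all }i,\qquad\hat F_0\{(x_-,x_+)\}\le C\Delta.$$
On this event $|1-\hat G_i/J_0|\le1/2$, so $|\hat H|\le1/\lambda$. For large $n$ we then have
$$|Y|\le C\Delta/(h\lambda)\le s^{5/4}.$$

For every outcome, $|\hat P_{\pm,i}|\le C/h$ and $|\hat P'_{\pm,i}|\le C/h^2$ on the gap. Since $h\ge1/n$, this gives $|Y|\le\exp(C\log^3n)$. As $s^{-1/2}\ge n^{\gamma/2}$, the truncation in Step D changes $EY$ by a negligible amount.

Apply Proposition 1 with $m=1$, $\eta=1/4$, $W=s^{5/4}$ and standard error $s_2$. Both the resulting bound $3\exp(-s^{-1/4}/C)$ and $\Pr(N'>q)$ are negligible. Thus $Z_2$ is negligibly far from a normal variable with variance $s_2^2$ and mean as in (A10).

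**Joint law.** The proof of Theorem 1(i) treats the two sides separately, so it applies to Step B. The main part has $n\{1-o(1)\}$ observations, $s_1\sim s$, and $f(x_\pm)$ are within $o(1)$ of the one-sided limits at $c_k$. Condition also on the pilot of Step B, outside an event of negligible probability. For the $k$th gap, $Z_1$ is then negligibly far from $\mathcal N\{f(x_+)-f(x_-)+B_k,s_1^2\}$, where
$$|B_k|\le\{LR(K)\Lambda_k^{\beta+1}+o(1)\}h^\beta.$$

The weights for different gaps have disjoint supports, and a zero input does not affect (1). With the untruncated $N$, the observations in disjoint sets form independent Poisson processes. Up to a negligible error, the variables $Z_1$ are therefore independent across gaps. The variables $Z_2$ use separate data and separate draws.

Hence $\hat{\mathbf J}$ is conditionally negligibly far from $\mathcal N(\mathbf J+\mathbf B,s^2I_d)$, with Euclidean norm $|\mathbf B|\le\{LR(K)\Lambda_*(f)+o(1)\}h^\beta$. That law is within $|\mathbf B|/(s\sqrt{2\pi})$ of $\mathcal N(\mathbf J,s^2I_d)$. Averaging over the conditioning variables proves (i).

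#### (ii) The lower bound

Apply the construction in Lemma A3 on $I$. We may then assume that $f_0$ is polynomial on both sides near every $c_k$, satisfies the strict bounds on each piece, and still has nonzero jumps. Let $e$ be the unit vector with entries $\Lambda_k^{\beta+1}/\Lambda_*(f_0)$. The Kolmogorov error of $e^\top(\check{\mathbf J}-\mathbf J)/s$ is at most the total variation distance in the statement.

In Section A.5.3, take $u_0$ to be the sum of the $d$ perturbations centered at the $c_k$, and take $\zeta$ supported inside one piece. The same seminorm check gives $f_0\pm u\in U\cap\mathcal G_n$ for large $n$. Adding $u$ increases $e^\top\mathbf J$ by $Lg(0)\Lambda_*(f_0)h^\beta$. Because the $d$ perturbations have disjoint supports, (A8) becomes $\sigma\sim L\|g\|_2\Lambda_*(f_0)\rho_n$. The rest of the proof of Theorem 2(i) applies with $\check s_n=s$ and with $\Lambda_*(f_0)$ in place of $\Lambda^{\beta+1}$. ∎
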